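\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\ii{\mathrm i}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Best decay rate of $N$ wave equations coupled by velocities with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ Dirichlet wave equations on a bounded domain, coupled by velocities through a constant real matrix which need not be symmetric. The slowest speed is $1$, and $r_N$ is the best exponential decay rate over all choices of the matrix and of the other constant speeds. We show that two equations never beat the critical damping of the slowest one, whereas three equations can do so on every domain. Moreover $r_N\to\infty$, but $r_N=O(\log N)$. Under a growth and spacing condition on the spectrum we find the exact order of $r_N$. It is $\log N$ on an interval, $(\log N)^{1/d}$ on almost every box in $\R^d$, and $(\log N)^{1/2}$ on a cube of dimension $d\ge3$.
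\end{abstract}

\section{Introduction and Main Results}

This paper is about the fastest energy decay that a constant velocity coupling can produce in a system of wave equations, and about how it depends on the number of equations.

Let $\Omega\subset\R^d$ be a nonempty bounded open set, and let $\nu_1<\nu_2<\cdots$ be the \emph{distinct} Dirichlet eigenvalues of $-\Delta$. For the single equation
\[
u_{tt}-\Delta u+bu_t=0\quad\text{in }\Omega\times(0,+\infty),\qquad u|_{\partial\Omega}=0,
\]
the best constant is the critical damping $b=2\sqrt{\nu_1}$, which gives the solutions the decay rate $\sqrt{\nu_1}$. A larger constant overdamps the first mode \cite{CZ,CO}. This barrier can be crossed with variable coefficients. Castro and Cox \cite{CC} obtained arbitrarily large rates on an interval with $b=b(x)$, and Ghisi, Gobbino and Haraux \cite{GGH} improved on constant damping with pulsating coefficients $b(t)$.

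For systems, Alabau-Boussouira, Wang and Yu \cite{AWY} showed that a velocity coupling can transmit damping from one equation to another. Cui and Wang \cite{CW} found all the constants for which
\[
u_{tt}-\Delta u+\alpha u_t+\beta v_t=0,\qquad v_{tt}-\Delta v+\gamma u_t+\eta v_t=0
\]
is exponentially stable. They also computed the decay rate on an interval and gave a sufficient condition for stability with two different speeds. Klein \cite{K} obtained a formula for the decay rate of any number of equations with equal speeds and a given Hermitian nonnegative damping on a closed manifold.

With equal speeds and constant coefficients, the characteristic polynomial splits into scalar factors, so the rate is still at most $\sqrt{\nu_1}$. For finitely many oscillators with different frequencies, however, a non-diagonal damping matrix can do better than damping each oscillator critically; see Freitas and Lancaster \cite{FL} and the recent paper \cite{AGZ}. For waves, one matrix has to serve infinitely many modes. The decay rate and the different speeds in \cite{CW} thus suggest a question which we have not found in the literature: can faster waves help a slow wave to beat its critical damping, and how many waves does a prescribed rate cost?

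We study the system
\begin{equation}\label{sys}
\begin{cases}
U_{tt}-K\Delta U+BU_t=0&\text{in }\Omega\times(0,+\infty),\\
U=0&\text{on }\partial\Omega\times(0,+\infty),\\
(U,U_t)(0)=(U^0,U^1)&\text{in }\Omega,
\end{cases}
\end{equation}
where $U=(u_1,\dots,u_N)^T$. The pair $(K,B)$ is called \emph{admissible of size $N$} if $B\in\R^{N\times N}$ and $K=\diag(c_1^2,\dots,c_N^2)$ with $\min_jc_j=1$. The energy is
\[
E(t)=\frac12\sum_{j=1}^N\int_\Omega|\partial_tu_j|^2+c_j^2|\nabla u_j|^2\,dx .
\]

\begin{defn}
The decay rate $r(K,B;\Omega)$ is the supremum of the real numbers $r$ for which there is $M$ such that $E(t)\le Me^{-2rt}E(0)$ for all solutions and all $t\ge0$. The best decay rate $r_N=r_N(\Omega)$ is the supremum of $r(K,B;\Omega)$ over the admissible pairs of size $N$.
\end{defn}

The first theorem needs no assumption on the spectrum.

\begin{thm}\label{thm1}
For every nonempty bounded open set $\Omega$:

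i) $r_1=r_2=\sqrt{\nu_1}<r_3\le r_4\le\cdots$;

ii) $r_N\to+\infty$ as $N\to\infty$;

iii) $r_N\le C_\Omega\log N$ for all $N\ge2$.
\end{thm}

The second theorem gives the exact order of growth. We write $\asymp$ for two-sided bounds with positive constants depending only on $\Omega$.

\begin{thm}\label{thm2}
Assume that for some $\gamma>0$ and $c>0$,
\begin{equation}\label{H}
\nu_k\asymp k^\gamma,\qquad \prod_{l\le m,\ l\ne k}|\nu_k-\nu_l|\ge(c\,\nu_m)^{m-1}\quad(1\le k\le m).
\end{equation}
Then $r_N\asymp(\log N)^{\gamma/2}$ for $N\ge2$.
\end{thm}

\begin{cor}\label{cor}
For $N\ge2$ we have

i) $r_N\asymp\log N$ on every interval;

ii) $r_N\asymp(\log N)^{1/d}$ on a rectangular box in $\R^d$, for almost every choice of the side lengths;

iii) $r_N\asymp(\log N)^{1/2}$ on every cube of dimension $d\ge3$.
\end{cor}

\begin{rem}
Under \eqref{H}, let $N(r)$ be the least number of equations needed for a large rate $r$. Theorem \ref{thm2} says that
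\[
\log N(r)\asymp\#\{k:\nu_k<r^2\}.
\]
The right side counts the distinct eigenvalues that the scalar damping $b=2r$ would overdamp. Multiplicities play no role, which explains why a cube differs from a typical box.
\end{rem}

Section 2 reduces the problem to the location of the roots of a determinant and states the two main estimates. Section 3 treats two and three equations directly, then proves the upper bound by a trace identity and the lower bound by interpolation. Section 4 shows that no gain holds uniformly under shrinking of the domain. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}

Put $D(\lambda,\mu)=\det(\lambda^2I+\lambda B+\mu K)$. Note that $D(0,\mu)\ne0$ for $\mu>0$.

\begin{prop}\label{rate}
System \eqref{sys} is well posed in $H^1_0(\Omega)^N\times L^2(\Omega)^N$, and
\begin{equation}\label{abs}
r(K,B;\Omega)=-\sup\{\Re\lambda:\ D(\lambda,\nu_k)=0\text{ for some }k\}.
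\end{equation}
\end{prop}

\begin{proof}
Expand $U$ in eigenfunctions. In the energy norm, \eqref{sys} is an orthogonal sum of ordinary differential systems with matrices
\[
A_k=\begin{pmatrix}0&\sqrt{\nu_k}K^{1/2}\\-\sqrt{\nu_k}K^{1/2}&-B\end{pmatrix},
\]
whose characteristic polynomials are $D(\cdot,\nu_k)$. The bound $\|e^{tA_k}\|\le e^{t\|B\|}$ gives well-posedness.

Let $s$ be the right side of \eqref{abs}. Eigenvectors show that $r(K,B;\Omega)\le s$. By Schur's theorem, $e^{A_k}$ is unitarily equivalent to the sum of a diagonal matrix of norm at most $e^{-s}$ and a strictly upper triangular matrix of norm at most $2e^{\|B\|}$. When the $m$-th power of this sum is expanded, every product with $2N$ or more strictly triangular factors vanishes. Hence $\|e^{mA_k}\|\le Cm^{2N-1}e^{-sm}$ for $m\ge1$, uniformly in $k$. This gives the opposite inequality.
\end{proof}

Adding an uncoupled, critically damped equation of large speed does not lower the rate. Thus $r_N$ is nondecreasing. The upper bounds will come from the next statement.

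\begin{prop}\label{upper}
For $m\ge1$ and any distinct eigenvalues $x_0,\dots,x_m$ of $-\Delta$,
\[
r_N^{2m}\le N\sum_{k=0}^m\frac{x_k^{2m}}{\prod_{l\ne k}|x_k-x_l|}.
\]
\end{prop}

For the lower bounds we rescale the desired rate to $1$. Let $0<\mu_1<\mu_2<\cdots$ be any sequence tending to infinity, with $\mu_1\le1$. For $t>\mu_1$ let $I(t)=\{k:\mu_k<t\}$ and
\[
\ell_{k,t}(\mu)=\prod_{l\in I(t),\ l\ne k}\frac{\mu-\mu_l}{\mu_k-\mu_l},\qquad
\Lambda(t)=\#I(t)+\log\sum_{k\in I(t)}|\ell_{k,t}|_1 .
\]
Here $|\cdot|_1$ is the sum of the moduli of the coefficients. The logarithm is nonnegative because $\sum_k\ell_{k,t}=1$. Put $a=\mu_1/2$, and let $J\ge2$ be the least integer with $2^{2-J}\le\mu_1$.

\begin{prop}\label{lower}
There are absolute constants $t_1,C_0,C>4$ with the following property. Let $t_2=C_0^2a^{-4}$, and let $L$ satisfy
\begin{equation}\label{L}
\Lambda(2^{3-i})\le\frac L{i^3}\quad(1\le i\le J),\qquad \Lambda(t_1)\le L,\qquad J+\log\Lambda(t_2)\le\frac L{J^3}.
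\end{equation}
Then there is an admissible pair of size $N\le e^{CL}$ such that $D(\lambda,\mu_k)\ne0$ for all $k$ and all $\lambda$ with $\Re\lambda\ge-1$.
\end{prop}

\section{Proof of the Main Results}

\subsection{Two and three equations}

In this subsection we prove Theorem \ref{thm1} i). By scaling we may assume $\nu_1=1$. Critical damping gives $1\le r_1\le r_2$.

\medskip
$\bullet$ \emph{Two equations.} Let $K=\diag(1,c^2)$ and $B=(b_{jk})$, and suppose that $r=r(K,B;\Omega)>1$. As $\mu\to\infty$,
\[
\mu^{-3/2}D(\ii\sqrt\mu+\zeta,\mu)\to\ii(c^2-1)(2\zeta+b_{11})
\]
locally uniformly in $\zeta$. If $c>1$, Hurwitz's theorem and \eqref{abs} give $b_{11}\ge2r>2$. So for every $c\ge1$ the function
\[
f(\lambda)=\frac{D(\lambda,1)}{\lambda^2}=\Big(\lambda+b_{11}+\frac1\lambda\Big)\Big(\lambda+b_{22}+\frac{c^2}\lambda\Big)-b_{12}b_{21}
\]
satisfies $f'(-1)=(c^2-1)(2-b_{11})\le0$. But the four roots $\lambda_i$ of $D(\cdot,1)$ have real part less than $-1$. Therefore $f(-1)>0$ and
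\[
\frac{f'(-1)}{f(-1)}=2+\sum_i\frac1{-1-\lambda_i}>0 .
\]
This contradiction proves $r_2=1$.

\medskip
$\bullet$ \emph{Three equations.} Take $K=\diag(1,2,2)$, and put
\[
g=\lambda+2+\mu/\lambda,\qquad s=\lambda+3+2\mu/\lambda .
\]
Let $V$ be the real span of $gs,g,s^2,s,1$. By Euclidean division in $s$, each $p\in gs^2+V$ can be written as
\[
p=(g+\alpha)(s^2+q_1s+q_0)+l_1s+l_0=\det\begin{pmatrix}g+\alpha&l_0&l_1\\0&s&-1\\-1&q_0&s+q_1\end{pmatrix}.
\]
Hence $p=\lambda^{-3}D(\lambda,\mu)$ for some real matrix $B$.

At $\mu=1$ we have $(s-g)(s-2g)=-g$. For $\eps>0$, the function $p_0=gs^2+\eps(s^2-3gs+g)$ therefore satisfies
\[
p_0|_{\mu=1}=g(s^2-2\eps g)=\lambda^{-3}(\lambda+1)^4\big(\lambda^2+(4-2\eps)\lambda+4\big).
\]
Setting $\mu=1$ maps $V$ isomorphically onto the span of $\lambda^{-2},\dots,\lambda^2$. To see this, compare first the coefficients of $\lambda^{\pm2}$ and then those of $\lambda^{\pm1}$. So we can add to $p_0$ an element of $V$ with coefficients $O(\eps^2)$ and obtain $p$ such that
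\[
p|_{\mu=1}=\lambda^{-3}(\lambda+1+\eps^2)^4\big(\lambda^2+(4-2\eps)\lambda+4(1+\eps^2)^{-4}\big).
\]
For small $\eps$, all these roots have real part at most $-1-\eps^2$.

Now let $\mu\ge\nu_2>1$, $\Re\lambda\ge-1-\eps/4$ and $\lambda\ne0$. If two points $\lambda_\pm$ are at distance at least $\delta$ from $\lambda$, then
\[
\Big|\frac{\lambda}{(\lambda-\lambda_+)(\lambda-\lambda_-)}\Big|\le\frac1\delta\Big(1+\frac{|\lambda_+|}{\max(\delta,|\lambda_+-\lambda_-|/2)}\Big).
\]
The zeros of $s$ have real part at most $-1-c$, where $c>0$ depends only on $\nu_2$. The zeros of $g+\eps$ are $-1-\eps/2\pm\ii\sqrt{\mu-(1+\eps/2)^2}$. For small $\eps$ we get $|1/s|\le C$ and $|1/(g+\eps)|\le C/\eps$, uniformly in $\lambda$ and $\mu$. It follows that
\[
p/s^2=(g+\eps)(1+O(\eps))+O(\eps^2)\ne0 .
\]
Thus $r_3\ge1+\eps^2$ for some $\eps>0$. \qed

\subsection{Trace approach: proof of Proposition \ref{upper}}

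Let $(K,B)$ be admissible with rate $r>0$, and let $\lambda_1(\mu),\dots,\lambda_{2N}(\mu)$ be the roots of $D(\cdot,\mu)$. Expanding $\log\big(D(\lambda,\mu)/D(0,\mu)\big)$ near $\lambda=0$ in two ways gives
\[
-\sum_{j\ge1}\frac{\lambda^j}j\sum_i\lambda_i(\mu)^{-j}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j\mu^j}\tr\big(\lambda K^{-1}B+\lambda^2K^{-1}\big)^j .
\]
On the right, only $m\le j\le2m$ contribute to the coefficient of $\lambda^{2m}$, and the contribution of $j=m$ does not involve $B$. Consequently
\[
p(\mu)=\mu^{2m}\sum_i\lambda_i(\mu)^{-2m}
\]
is a polynomial of degree $m$ with leading coefficient $2(-1)^m\tr K^{-m}$. By \eqref{abs}, $|p(x_k)|\le2Nr^{-2m}x_k^{2m}$. Lagrange's formula for the leading coefficient yields
\[
2\le2\tr K^{-m}=\Big|\sum_k\frac{p(x_k)}{\prod_{l\ne k}(x_k-x_l)}\Big|\le\frac{2N}{r^{2m}}\sum_k\frac{x_k^{2m}}{\prod_{l\ne k}|x_k-x_l|}.
\]
It remains to take the supremum over $(K,B)$. \qed

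\subsection{Interpolation approach: proof of Proposition \ref{lower}}

In this subsection $C$ and $c$ denote positive absolute constants. The constant $C_0$ is fixed in Step 5, and the earlier constants do not depend on it. We take it large enough that $t_2\ge2t_1$. By \eqref{L}, we have $2\le J\le L/J^3$ and $1/a\le e^L$.

We use the variable $w=\mu/\lambda$. For $\lambda\ne0$, the inequality $\Re\lambda\ge-1$ means that $w$ belongs to
\[
\Gamma(\mu)=\{w\in\C:\ |w+\mu/2|\ge\mu/2\}.
\]
A \emph{filter} is a function $w/(w^2+\beta w+\kappa\mu)$ with $\beta\in\R$ and $0<\kappa\le1$. It represents one damped wave of speed $\kappa^{-1/2}$. Put
\[
v=w^2+4w+\mu,\qquad W=1/v,\qquad X=w/v ,
\]
so that $X$ is a filter of speed $1$. By Lemma \ref{real}, a polynomial in filters can be turned into an admissible pair.

The difficulty is that $v$ vanishes somewhere in $\Gamma(\mu_k)$ when $\mu_k$ is small. We shall find a small series $G$ such that $ve^G$ continues from $w=\infty$ to a function without zeros in these sets. Then we replace a power of $e^G$ by a polynomial in filters. Zero-free interpolation, and the use of logarithms to obtain it, are classical in strong and simultaneous stabilization; see \cite{V} for background. All holomorphic functions below satisfy $f(\bar w)=\overline{f(w)}$.

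\medskip
\noindent\textbf{Step 1. An algebra of series.}
Set $\theta=10^{-4}$, $t_1=(80/\theta^2)^2$ and $\theta_1=\theta t_1^{-1/4}$. Consider series with real coefficients
\begin{equation}\label{series}
f=\sum f_{hsj}\,\mu^hw^sW^j,\qquad h\ge0,\quad s\in\{1,2\},\quad j\ge4h+4 .
\end{equation}
These monomials are linearly independent, by uniqueness of the expansion in powers of $v$. Let $\|f\|_\rho=\sum|f_{hsj}|\rho^j$, and let $\mathcal A$ be the Banach space of series with $\|f\|_\theta<\infty$. We write $f_{\le m}$ and $f_{>m}$ for the parts with $j\le m$ and $j>m$. The identities
\[
w^3=wv-4w^2-\mu w,\qquad w^4=w^2v-4wv+16w^2+4\mu w-\mu w^2
\]
show that $\mathcal A$ is closed under multiplication, with
\begin{equation}\label{prod}
\|fg\|_\theta\le26\,\theta^{-1}\|f\|_\theta\|g\|_\theta .
\end{equation}

Fix an absolute constant $S\ge2t_1$ such that $|W|\le|wW|\le\theta_1$ for $|w|\ge S$ and $0<\mu\le t_1$. In this region $|\mu^hw^sW^j|\le\theta^j$. So every series in $\mathcal A$ converges there, and evaluation respects products.

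Since $\mu W^2=W-X^2-4XW$, each monomial in \eqref{series} can be written as
\begin{equation}\label{mono}
\mu^hw^sW^j=X^s(W-X^2-4XW)^hW^{j-s-2h}.
\end{equation}
The right side is a polynomial in $(X,W)$ of degree at most $j$, divisible by $X$. As $s+2h\le j/2$, for arbitrary complex numbers $X,W$ we have
\begin{equation}\label{monob}
\big|X^s(W-X^2-4XW)^hW^{j-s-2h}\big|\le(5|W|)^{j/2}\quad\text{if }|X|\le3,\ |W|\le1 .
\end{equation}

For $\mu\ge4$ the roots $w_\pm=-2\pm\ii\sqrt{\mu-4}$ of $v$ satisfy $|w_\pm+\mu/2|^2=\mu^2/4-\mu$. They are thus at distance at least $1$ from $\Gamma(\mu)$. Using $X=\frac12\sum_\pm(w-w_\pm)^{-1}-2W$, we get
\begin{equation}\label{slow}
|X|\le3,\qquad|W|\le\min\{1,(\mu-4)^{-1/2}\}\qquad\text{on }\Gamma(\mu),\ \mu\ge4 .
\end{equation}

\medskip
\noindent\textbf{Step 2. The modes $\mu_k<4$.}
We construct $G^0\in\mathcal A$, of degree less than $\#I(4)$ in $\mu$, with
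\begin{equation}\label{G0}
\|G^0\|_{2\theta}\le e^{-10L/J^3}.
\end{equation}
For each $k\in I(4)$ we also construct a polynomial $p_k$ in $1/(w+\mu_k/2)$ such that
\begin{gather}
v\,e^{G^0}=(w+\mu_k/2)^2e^{p_k}\qquad\text{for }\mu=\mu_k,\ |w|\ge S,\label{match}\\
p_k|_{w=0}=\log(4/\mu_k),\qquad|p_k|\le e^{CL}\quad\text{for }|w+\mu_k/2|\ge\mu_k/4.\label{pk}
\end{gather}

Split $I(4)$ into the blocks $I_i=\{k:2^{2-i}\le\mu_k<2^{3-i}\}$, $1\le i\le J$. Put
\[
u=w+2,\qquad R_i=20+\frac{20}{2i},\qquad R_i'=20+\frac{20}{2i-1}.
\]
Then $v=u^2+\mu-4$, and
\begin{equation}\label{radii}
R_i'-R_i\ge5/i^2,\qquad R_l^2-R_i'^2\ge\frac{400}{l(2l+1)}\ge2^{3-l}\quad(l<i).
\end{equation}
Let $\eta=e^{-11L/J^3}$. For $i=J,J-1,\dots,1$ we define $G_i\in\mathcal A$ with the following properties:
\begin{itemize}
\item[(a)] $\|G_i\|_{2\theta}\le\eta$;
\item[(b)] if $k\in I_l$ with $l<i$, then $G_i(\cdot,\mu_k)$ continues holomorphically to $|u|>R_l$, with modulus at most $\eta$;
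\item[(c)] if $k\in I_l$ with $l>i$, then $G_i(\cdot,\mu_k)=0$.
\end{itemize}

Suppose that $G_{i+1},\dots,G_J$ are known. For $k\in I_i$ put $x=w+\mu_k/2$ and
\[
f_k=\log\frac{v(w,\mu_k)}{x^2}+\sum_{l>i}G_l(w,\mu_k),
\]
where the logarithm vanishes at infinity. We have $|x-u|<2$ and $|v-u^2|<4$. Together with (b), this shows that $f_k$ is holomorphic with $|f_k|\le2$ on $|u|>R_i$.

Let $m_0=8\,\#I(2^{3-i})\le8L/i^3$. Let $\pi_k$ be the Taylor polynomial of $f_k$ in $1/x$ of degree less than $m_0$. Its $j$-th coefficient has modulus at most $2\cdot32^j$. By the maximum principle, $x^{m_0}(f_k-\pi_k)$ is bounded by $C^{m_0}$ on $|u|>R_i$. Apply Lemma \ref{approx} to this function, with center $-2$, radius $R_i$, pole $-\mu_k/2$ and $m=\lceil C_1L/i\rceil$. The absolute constant $C_1$ is chosen below. If $q$ is the resulting approximant, then $\tilde p_k=\pi_k+x^{-m_0}q$ satisfies
\begin{align*}
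|\tilde p_k-f_k|&\le C^{m_0}i^2e^{-cC_1L/i^3}&&\text{for }|u|\ge R_i',\\
|\tilde p_k|&\le(C2^i)^{m_0+m}\le e^{C_2L}&&\text{for }|x|\ge\mu_k/4 .
\end{align*}
Here we used $\mu_k/4\ge2^{-i}$, and $C_2$ depends only on $C_1$. Set
\[
p_k=\tilde p_k+\Big(\log\frac4{\mu_k}-\tilde p_k|_{w=0}\Big)\Big(\frac{\mu_k}{2x}\Big)^{m_1},\qquad m_1=\lceil(C_1+C_2+8)L\rceil\ge m_0 .
\]
Then \eqref{pk} holds. On $|u|>20$ we have $|\mu_k/(2x)|\le1/9$, so the added term has modulus at most $e^{-C_1L}$ there. Since $i\le L/i^3$, the error $\delta_k=p_k-f_k$ satisfies
\[
\delta_k=O(w^{-m_0})\ \text{ at infinity},\qquad|\delta_k|\le\eta_i:=e^{(C-cC_1)L/i^3}\quad\text{for }|u|\ge R_i',
\]
with $C$ and $c$ independent of $C_1$.

Next we extend $\delta_k$ to other values of $\mu$. Split $\delta_k/w$ into its even and odd parts in $u$:
\[
\delta_k/w=\phi_k(u^2)+u\,\psi_k(u^2).
\]
The functions $\phi_k(\zeta)$ and $\psi_k(\zeta)$ are holomorphic for $|\zeta|>R_i'^2$ and are $O(\zeta^{-m_0/2})$ at infinity. They satisfy $|\zeta|^{1/2}|\phi_k|+|\zeta||\psi_k|\le C\eta_i$. Define
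\[
G_i=w\sum_{k\in I_i}\ell_{k,2^{3-i}}(\mu)\big(\phi_k(\zeta_k)+u\,\psi_k(\zeta_k)\big),\qquad\zeta_k=u^2+\mu-\mu_k=\frac1W+4-\mu_k .
\]
Then (c) holds, and $G_i(\cdot,\mu_k)=\delta_k$ for $k\in I_i$.

If $|W|\le4\theta$, then $|\zeta_k|>40^2\ge R_i'^2$. So we may expand $G_i$ in powers of $W$. Only exponents $j\ge m_0/2$ occur, while the degree in $\mu$ is at most $m_0/8-1$. Hence $G_i$ has the form \eqref{series}, and Cauchy's estimates give
\[
\|G_i\|_{2\theta}\le Ce^{L/i^3}\eta_i .
\]
If $l<i$, $0<\mu<2^{3-l}$ and $|u|>R_l$, then \eqref{radii} gives $|\zeta_k|>R_i'^2$. So $G_i$ is holomorphic there, and $|G_i|\le C(4e)^{L/i^3}\eta_i$. We choose $C_1$ so large that both bounds are at most $e^{-11L/i^3}\le\eta$. This proves (a) and (b), and completes the induction.

Put $G^0=\sum_iG_i$. Then \eqref{G0} follows from (a) and $J\le L/J^3$. For $k\in I_i$, property (c) gives $\log(v/x^2)+G^0=f_k+\delta_k=p_k$ at $\mu=\mu_k$. This is \eqref{match}.

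\medskip
\noindent\textbf{Step 3. Zero-free targets for $\mu_k<t_1$.}
Let $\chi=\sum_{k\in I(4)}\ell_{k,t_1}$ and $m_2=\lceil8L\rceil$, and put
\[
G=G^0_{\le m_2}+\chi(\mu)\,G^0_{>m_2}.
\]
Both $\chi$ and $G^0$ have degree at most $L-1$ in $\mu$, so $G$ has the form \eqref{series}. Since $|\chi|_1\le e^L$,
\[
\|G\|_\theta\le(1+e^L2^{-m_2})\|G^0\|_{2\theta}\le2e^{-10L/J^3}.
\]
Set
\[
n=\lceil4\Lambda(t_2)\rceil\le5e^{L/J^3},\qquad H=e^{nG}-1\in\mathcal A .
\]
We have $n\|G\|_\theta\le10e^{-18}$, so \eqref{prod} gives $\|H\|_\theta\le1/4$.

For $k\in I(t_1)$, enlarge $\Gamma(\mu_k)$ to
\[
\Gamma_k'=\{w:\ |w+\mu_k/2|\ge(\mu_k-a)/2\}.
\]
We define a function $T_k$ on this set, with $\mu=\mu_k$, in two cases.

$\circ$ If $\mu_k<4$, then $G=G^0$. Put $T_k=(w+\mu_k/2)^{2n}e^{np_k}$. The bound in \eqref{pk} holds on $\Gamma_k'$.

$\circ$ If $4\le\mu_k<t_1$, then $G=G^0_{\le m_2}$ is a rational function of $w$. The roots of $v$ are at distance at least $3/4$ from $\Gamma_k'$, so $|G|\le C^{m_2}\le e^{CL}$ there. Put $T_k=v^ne^{nG}$.

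In both cases $T_k$ is holomorphic near $\Gamma_k'$, $T_k(0)=\mu_k^n$, and
\begin{equation}\label{T}
\begin{aligned}
T_k&=v^n(1+H)&&\text{for }|w|\ge S,\\
|T_k|&\le\exp(e^{CL})&&\text{on }\Gamma_k'\cap\{|w|\le S\},\\
|T_k|&\ge\exp(-e^{CL})(1+|w|)^{2n}&&\text{on }\Gamma(\mu_k).
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Step 4. Rational approximation of the targets.}
The function $v^nH_{\le n}$ is a polynomial divisible by $w$. Hence, for $k\in I(t_1)$ and $\mu=\mu_k$,
\[
\Phi_k=\frac{T_k-v^n(1+H_{\le n})}{w}
\]
is holomorphic near $\Gamma_k'$. For $|w|\ge S$ it equals $v^nH_{>n}/w$. In that region $|\mu^hw^{s-1}W^{j-n}|\le\theta^j\theta_1^{-n}$ for $j>n$, so
\begin{equation}\label{Phi}
|\Phi_k|\le\theta_1^{-n}\qquad\text{for }|w|\ge S .
\end{equation}
For $|w|\le S$ we have $|v^n(1+H_{\le n})|\le C^n$. Using \eqref{T}, and the maximum principle on the disc $|w|\le a/2$, we obtain $|\Phi_k|\le\exp(e^{CL})$ on all of $\Gamma_k'$.

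Apply Lemma \ref{approx} with center $-\mu_k/2$, radius $(\mu_k-a)/2$ and pole $-a$. On $\Gamma(\mu_k)$ the number $\omega$ in that lemma is at least $ca^2\ge e^{-CL}$. In view of \eqref{T}, there is a real polynomial $q_k$ of degree at most $e^{CL}$ such that
\begin{equation}\label{qk}
\Big|\Phi_k(w)-q_k\Big(\frac1{w+a}\Big)\Big|\le\min\Big\{1,\frac{|T_k(w)|}{2(1+|w|)}\Big\}\qquad\text{on }\Gamma(\mu_k).
\end{equation}
Write $q_k(z)=q_k^0(z^2)+z\,q_k^1(z^2)$. By \eqref{Phi} and \eqref{qk}, $|q_k(z)|\le2\theta_1^{-n}$ for $|z|\le(S+1)^{-1}$. Therefore
\begin{equation}\label{q01}
|q_k^0(\zeta)|+|q_k^1(\zeta)|\le C\theta_1^{-n}\qquad\text{for }|\zeta|\le(S+1)^{-2}.
\end{equation}

For $k\in I(t_1)$ introduce
\[
v_k=w^2+2aw+\frac{a^2}{\mu_k}\mu,\qquad W_k=\frac1{v_k},\qquad X_k=\frac w{v_k}.
\]
Since $a^2/\mu_k\le1/4$, the function $X_k$ is a filter. We claim that $v_k$ has no zero in $\Gamma(\mu)$ for any $\mu\ge\mu_1$. If $\mu\le\mu_k$, its roots lie in $(-2a,0)\subset(-\mu,0)$. If $\mu\ge\mu_k$, they are $w_\pm=-a\pm\ii a\sqrt{\mu/\mu_k-1}$, and $|w_\pm+\mu/2|^2\le\mu^2/4-a\mu/2$. They are then at distance at least $a/2$ from $\Gamma(\mu)$. This proves the claim and, as in \eqref{slow}, gives
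\begin{equation}\label{fast}
|X_k|\le\frac6a,\qquad|W_k|\le\frac{C}{a^2\sqrt\mu}\qquad\text{on }\Gamma(\mu),\ \mu\ge2t_1 .
\end{equation}

Define
\begin{equation}\label{P}
\begin{gathered}
Q_k=q_k^0(W_k)+(X_k+aW_k)\,q_k^1(W_k),\\
P=1+H_{\le n}+\sum_{k\in I(t_1)}\ell_{k,t_2}(\mu)\,wW^nQ_k .
\end{gathered}
\end{equation}
If $\mu=\mu_k<t_1$, then $v_k=(w+a)^2$ and $Q_k=q_k(1/(w+a))$. Thus $v^nP=T_k+w(Q_k-\Phi_k)$, and \eqref{qk} gives $|v^nP|\ge|T_k|/2$ on $\Gamma(\mu_k)$.

If $\mu=\mu_k\in[t_1,t_2)$, the sum in \eqref{P} vanishes. By \eqref{monob}, \eqref{slow} and the choice of $t_1$, we have $|H_{\le n}|\le\|H\|_\theta\le1/4$ on $\Gamma(\mu_k)$. Combining the two cases,
\begin{equation}\label{inf}
\inf_{w\in\Gamma(\mu_k)}\frac{|v^nP|(w,\mu_k)}{(1+|w|)^{2n}}>0\qquad\text{for all }k\in I(t_2).
\end{equation}

\medskip
\noindent\textbf{Step 5. Passage to filters, and the high modes.}
As $n\ge4\,\#I(t_2)$, the monomials of $\ell_{k,t_2}(\mu)wW^n$ are of the type allowed in \eqref{series}. Using \eqref{mono}, we regard $P$ as a real polynomial in $X,W,X_k,W_k$. Each monomial of $P-1$ is divisible by $X$ and has degree at most $n$ in $(X,W)$.

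The functions $W$ and $W_k$ are not filters. For small $\eps>0$ we therefore introduce
\[
Z=\frac w{w^2+\eps w+\eps^2\mu},\qquad\sigma=wZ .
\]
Let $P_\eps$ be obtained from the polynomial $P$ by replacing $W$ with $XZ=\sigma W$, and $W_k$ with $X_kZ=\sigma W_k$. It is a polynomial in the filters $X,X_k,Z$.

Let $\mu\ge\mu_1$, $\hat\mu=\max(1,\mu)$ and $w\in\Gamma(\mu)\setminus\{0\}$. We have $1/Z=w+\eps+\eps^2\mu/w$. If $|w|\ge4\eps\sqrt{\hat\mu}$, then $|1/Z|\ge|w|/2$, so $|\sigma|\le2$. If $|w|\le4\eps\sqrt{\hat\mu}$, we use $\Re w\ge-|w|^2/\mu$ and $\Re(\mu/w)\ge-1$. For small $\eps$ they give
\[
\Re(1/Z)\ge\eps-17\eps^2/\mu_1\ge\eps/2,\qquad|\sigma|\le8\sqrt{\hat\mu}.
\]
In particular, the denominator of $Z$ has no zero in $\Gamma(\mu)$. In the second region we also have $|v|\ge\mu/2$ and $|v_k|\ge a^2\mu/(2\mu_k)$ for small $\eps$, uniformly in $\mu\ge1$. With \eqref{slow} and \eqref{fast}, this gives
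\begin{equation}\label{sig}
|\sigma W|\le\frac{16}{\sqrt\mu},\qquad|\sigma W_k|\le\frac C{a^2\sqrt\mu}\qquad\text{on }\Gamma(\mu),\ \mu\ge2t_1 .
\end{equation}
We now show that $v^nP_\eps$ has no zero in $\Gamma(\mu_k)$, for every $k$.

$\circ$ Let $\mu\ge t_2$, so that $\sqrt\mu\ge C_0/a^2$. For $C_0$ large, \eqref{sig} gives $|\sigma W_k|\le(S+1)^{-2}$. By \eqref{q01} and \eqref{fast}, the modified $Q_k$ is bounded by $Ca^{-1}\theta_1^{-n}$. Using \eqref{monob} and $\sum_k|\ell_{k,t_2}|_1\le e^n$, we find
\[
|P_\eps-1|\le\frac14+e^n\Big(\frac{80a^2}{C_0}\Big)^{n/2}\frac C{a\,\theta_1^n}\le\frac14+C\Big(\frac{80e^2}{C_0\theta_1^2}\Big)^{n/2}.
\]
We fix the absolute constant $C_0$ so that the right side is at most $1/2$ for all $n\ge1$.

$\circ$ Let $\mu=\mu_k<t_2$. There are finitely many such $k$. We can write $v^n(P_\eps-P)$ as a finite sum $\sum_{j\ge1}(\sigma^j-1)g_j(w)$, where the rational functions $g_j$ do not depend on $\eps$. They have no pole in $\Gamma(\mu_k)$ and are $O(w^{2n})$ at infinity. They vanish at $w=0$ because of the factor $X$. As $\eps\to0$, the function $\sigma$ stays bounded on $\Gamma(\mu_k)$ and tends to $1$ uniformly outside any neighborhood of $0$. Hence $v^n(P_\eps-P)/(1+|w|)^{2n}\to0$ uniformly on $\Gamma(\mu_k)$. By \eqref{inf}, $v^nP_\eps$ has no zero there if $\eps$ is small.

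Fix such an $\eps$ and apply Lemma \ref{real} to $P_\eps$. The denominators of $X_k$ and $Z$ have no zeros in $\Gamma(\mu)$ for $\mu\ge\mu_1$. So the resulting admissible pair satisfies $D(\lambda,\mu_k)\ne0$ for all $k$ and $\Re\lambda\ge-1$.

Finally, each monomial of $P_\eps$ involves only $X$, $Z$ and at most one $X_k$, and has degree at most $e^{CL}$. There are at most $L$ filters $X_k$. The number of monomials, and hence the size of the pair, is at most $e^{CL}$ with a larger $C$. \qed

\subsection{End of the proofs}

From now on the constants may depend on $\Omega$.

\begin{proof}[Proof of Theorem \ref{thm1} ii) and iii)]
Let $r\ge\sqrt{\nu_1}$ and $\mu_k=\nu_k/r^2$. Condition \eqref{L} holds for all large $L$. If $(K,B)$ is given by Proposition \ref{lower}, then $r(K,rB;\Omega)\ge r$ by \eqref{abs}. This proves ii).

For iii), fix $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|_{L^2}=1$. There is $h\ge1$ such that
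\[
\|(-\Delta-\xi^2)(\varphi e^{\ii\xi x_1})\|_{L^2}\le h\xi\qquad\text{for all }\xi\ge1 .
\]
By the spectral theorem, some $\sqrt{\nu_l}$ lies within distance $h$ of each $\xi\ge1$. Taking $\xi=3h(m+k)$ for $0\le k\le m$, we get eigenvalues $x_0<\dots<x_m\le(7hm)^2$ with gaps at least $4h^2m$. Proposition \ref{upper} gives
\[
r_N^{2m}\le N\frac{(7hm)^{4m}}{(4h^2m)^m}\sum_{k=0}^m\frac1{k!(m-k)!}\le N(Cm)^{2m}.
\]
Choose $m=\lceil\log N\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply Proposition \ref{upper} to $\nu_1,\dots,\nu_{m+1}$. By \eqref{H},
\[
r_N^{2m}\le N(m+1)(\nu_{m+1}/c)^m .
\]
With $m=\lceil\log N\rceil$ this is the upper bound.

For the lower bound, let $r$ be large and $\mu_k=\nu_k/r^2$. For $t>\mu_1$ put $m=\#I(t)$. By \eqref{H}, we have $m\le Ct^{1/\gamma}r^{2/\gamma}$ and $t\le\mu_{m+1}\le C\mu_m$. Moreover $|\ell_{k,t}|_1\le\big((1+t)/(c\mu_m)\big)^{m-1}$. Hence
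\[
\Lambda(t)\le Cr^{2/\gamma}\,t^{1/\gamma}\log(2+1/t).
\]
In particular $i^3\Lambda(2^{3-i})\le Cr^{2/\gamma}i^42^{-i/\gamma}\le Cr^{2/\gamma}$. Both $J$ and $\log\Lambda(t_2)$ are $O(\log r)$. So \eqref{L} holds with $L=Cr^{2/\gamma}$, and $r_N\ge r$ whenever $N\ge\exp(Cr^{2/\gamma})$. This proves the lower bound for large $N$. For the remaining $N$, use $r_N\ge\sqrt{\nu_1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $k\le m$, let $M(y)$ be the number of indices $l\le m$, $l\ne k$, with $|\nu_l-\nu_k|<y\nu_m$. Then
\[
\sum_{l\le m,\ l\ne k}\log\frac{\nu_m}{|\nu_k-\nu_l|}=\int_0^1M(y)\frac{dy}y .
\]
The second condition in \eqref{H} holds if this integral is at most $Cm$.

On the cube $(0,\pi)^d$, $d\ge3$, the eigenvalues are integers. By the three-square theorem, each positive integer congruent to $3$ modulo $8$ is a sum of three odd squares. Hence $k\le\nu_k\le8k+d$. Also $M(y)\le2y\nu_m$. Thus \eqref{H} holds with $\gamma=1$.

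On a box with sides $\pi/\sqrt{\alpha_j}$, the eigenvalues are $\sum_j\alpha_jn_j^2$ with integers $n_j\ge1$. By the Borel--Cantelli lemma, for almost every $\alpha$ there is $c>0$ such that $|\alpha\cdot q|\ge c|q|^{-d}$ for all $q\in\Z^d\setminus\{0\}$. If $d=1$, this holds for every $\alpha$. For such $\alpha$ the eigenvalues are simple, and $M(y)=0$ for $y<c\nu_m^{-d-1}$. Counting lattice points in an ellipsoid gives
\[
\#\{k:\nu_k\le t\}=c_\alpha t^{d/2}+O(1+t^{(d-1)/2}).
\]
So $\nu_k\asymp k^{2/d}$ and $M(y)\le C\big(y^{1/2}m+m^{1-1/d}\big)$. The integral is then at most $C(m+m^{1-1/d}\log m)\le Cm$. Thus \eqref{H} holds with $\gamma=2/d$.
\end{proof}

\section{Extension and Remarks}

The pairs constructed above are adapted to the eigenvalues of $\Omega$. Such an adaptation cannot be avoided: if one pair must work on all smaller copies of the domain, then critical damping is optimal for every $N$.

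\begin{thm}\label{thm3}
For every admissible pair, of any size,
\[
\inf_{0<\ell\le1}r(K,B;\ell\Omega)\le\sqrt{\nu_1(\Omega)} .
\]
Equality holds for $K=I$ and $B=2\sqrt{\nu_1(\Omega)}\,I$.
\end{thm}

The proof adapts Tannenbaum's conformal mapping argument for the gain margin problem \cite{T}; see \cite{WCJG} for its use in the analysis of the heavy-ball method. We combine it with the Schwarz lemma for the spectral radius (cf.\ \cite{RW}).

\begin{proof}
Assume $\nu_1(\Omega)=1$, and suppose that the infimum is $r>0$. Since $\nu_1(\ell\Omega)=\ell^{-2}$, we have $D(\lambda,\mu)\ne0$ for all $\mu\ge1$ and $\Re\lambda>-r$. In this half-plane, the matrix
\[
A(\lambda)=I+K^{-1}(\lambda^2I+\lambda B)
\]
therefore has no eigenvalue in $(-\infty,0]$. With the principal square root, $F=(\sqrt A-I)(\sqrt A+I)^{-1}$ is holomorphic there. Its spectral radius $\rho(F)$ is less than $1$, and $F(0)=0$.

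The function $\tr F^m$ is bounded by $N$ and vanishes to order at least $m$ at $0$. The Schwarz lemma gives $|\tr F^m|\le N|\lambda/(\lambda+2r)|^m$, so
\[
\rho(F(\lambda))=\limsup_{m\to\infty}|\tr F(\lambda)^m|^{1/m}\le\Big|\frac\lambda{\lambda+2r}\Big| .
\]
As $\lambda\to+\infty$, the matrix $\lambda^{-2}A(\lambda)$ tends to $K^{-1}$, which has the eigenvalue $1$. Hence $F(\lambda)$ has an eigenvalue $1-2/\lambda+o(1/\lambda)$. Comparison with the last inequality gives $r\le1$. The equality case follows from \eqref{abs}.
\end{proof}

\begin{rem}[Comparison of the two bounds]
The trace approach shows that the slowest speed is visible in the Taylor coefficients of $\log D$, whatever the coupling. These coefficients are sums of only $2N$ terms. The interpolation approach shows that the slow wave can be compensated by zero-free functions whose logarithms have size $e^{CL}$, and that about as many equations suffice to produce them. In both arguments $N$ measures the size of $\log D$, which is why the two bounds have the same order under \eqref{H}.
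\end{rem}

\begin{rem}
Our results concern the asymptotic rate only. We impose no symmetry or sign condition on $B$, so the energy may grow before it decays. We give no estimate of this growth, of the entries of $B$, or of the largest speed. We do not know whether $r_N/\log N$ converges on an interval, nor the exact order of $r_N$ when \eqref{H} fails.
\end{rem}

\appendix
\section{Appendix}

The first lemma is an elementary quantitative case of Runge's theorem.

\begin{lem}\label{approx}
Let $w_0,w_1\in\R$ and $\delta=|w_1-w_0|<R$. Let $f$ be holomorphic on $|w-w_0|>R$, with $|f|\le1$ and $f(\bar w)=\overline{f(w)}$. For each $m\ge1$ there is a real polynomial $q$ in $1/(w-w_1)$, of degree less than $m$, such that
\[
|q|\le m\Big(1+\frac R{|w-w_1|}\Big)^m\quad(w\ne w_1),\qquad|f-q|\le\frac2\omega e^{-m\omega/2}\quad(|w-w_0|>R),
\]
where
\[
\omega=\frac{R-\delta}R\cdot\frac{|w-w_0|-R}{|w-w_0|+R}.
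\]
\end{lem}

\begin{proof}
The M\"obius map
\[
b(w)=\frac{R^2-(w_1-w_0)(w-w_0)}{R(w-w_1)}
\]
sends the exterior of the disc, including infinity, onto the unit disc. It is a real affine function of $1/(w-w_1)$, and $|b|\le1+R/|w-w_1|$. For $|w-w_0|>R$,
\[
1-|b|^2=\frac{(R^2-\delta^2)(|w-w_0|^2-R^2)}{R^2|w-w_1|^2}\ge\omega .
\]
Write $f=\sum_{j\ge0}f_jb^j$. The coefficients are real and $|f_j|\le1$. The sum $q=\sum_{j<m}f_jb^j$ satisfies the first bound, and $|f-q|\le|b|^m/(1-|b|)$ gives the second.
\end{proof}

The second lemma is the usual realization of a polynomial by cascades and one feedback loop. We keep the notation of Section 3.3.

\begin{lem}\label{real}
Let $P-1$ be a finite sum of monomials $\alpha X^jF_1\cdots F_p$, where $\alpha\in\R$, $1\le j\le n$, $p\ge0$, and the $F_i$ are filters. Then there is an admissible pair of size $N=n+\sum p$, the sum being over the monomials, such that
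\[
\det(w^2I+wK^{-1}B+\mu K^{-1})=v^nP\,\Pi .
\]
Here $\Pi$ is the product of the denominators of all the $F_i$ in all the monomials. For $\mu>0$ and $\lambda=\mu/w\ne0$, the left side is a nonzero multiple of $D(\lambda,\mu)$.
\end{lem}

\begin{proof}
Build a rooted tree as follows. Start with a path of $n$ vertices labeled $X$, the first being the root. For each monomial, attach to the $j$-th of these vertices a path of $p$ new vertices labeled $F_1,\dots,F_p$. Call its last vertex the end of the monomial. If $p=0$, the end is the $j$-th vertex itself.

Define a matrix $\mathcal M$ indexed by the vertices. Put the reciprocals of the labels on the diagonal. In the row of each vertex other than the root, put $-1$ in the column of its parent. For each monomial, add $\alpha$ in the row of the root and the column of the end.

Removing the root leaves a triangular matrix. The corresponding Schur complement is
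\[
X^{-1}+\sum\alpha X^{j-1}F_1\cdots F_p=X^{-1}P .
\]
Hence $\det(w\mathcal M)=v^nP\,\Pi$. The reciprocal of a filter is $w+\beta+\kappa\mu/w$, so
\[
w\mathcal M=w^2I+w\tilde B+\mu\diag(\kappa)
\]
for a constant real matrix $\tilde B$. The largest $\kappa$ is $1$. Take $K=\diag(1/\kappa)$ and $B=K\tilde B$. The last assertion follows from $\lambda^2I+\lambda B+\mu K=\mu w^{-2}K\,(w\mathcal M)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AWY} F.~Alabau-Boussouira, Z.~Wang and L.~Yu. A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities. arXiv:1503.04126.

\bibitem{AGZ} M.~D. Arnold, O.~V. Gendelman and V.~Zharnitsky. Critical damping in linear system with two degrees of freedom: surprises and pitfalls. arXiv:2608.08656.

\bibitem{CC} C.~Castro and S.~J. Cox. Achieving arbitrarily large decay in the damped wave equation. {\em SIAM J. Control Optim.}, 39:1748--1755, 2001.

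\bibitem{CO} S.~J. Cox and M.~L. Overton. Perturbing the critically damped wave equation. {\em SIAM J. Appl. Math.}, 56:1353--1362, 1996.

\bibitem{CZ} S.~Cox and E.~Zuazua. The rate at which energy decays in a damped string. {\em Comm. Partial Differential Equations}, 19:213--243, 1994.

\bibitem{CW} Y.~Cui and Z.~Wang. Asymptotic stability of wave equations coupled by velocities. arXiv:1509.06686.

\bibitem{FL} P.~Freitas and P.~Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. {\em SIAM J. Matrix Anal. Appl.}, 21:195--208, 1999.

\bibitem{GGH} M.~Ghisi, M.~Gobbino and A.~Haraux. The remarkable effectiveness of time-dependent damping terms for second order evolution equations. arXiv:1506.06915.

\bibitem{K} G.~Klein. Best exponential decay rate of energy for the vectorial damped wave equation. arXiv:1707.07893.

\bibitem{RW} T.~J. Ransford and M.~C. White. Holomorphic self-maps of the spectral unit ball. {\em Bull. London Math. Soc.}, 23:256--262, 1991.

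\bibitem{T} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. {\em Internat. J. Control}, 32:1--16, 1980.

\bibitem{V} M.~Vidyasagar. {\em Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{WCJG} W.~Wu, J.~Chen, M.~R. Jovanovi\'c and T.~T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

\end{thebibliography}

\end{document}
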